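# On Admissible Protocols for Learning Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a quantum state from $n$ copies, with performance measured by the exponential rate at which errors become unlikely. Keyl's protocol was recently shown to be optimal among covariant protocols, but other protocols can beat it on prescribed states. We prove that no consistent protocol matches it on all full-rank states and beats it on one. This holds for the rate function, and also for the error exponent of every unitarily invariant loss at every accuracy. The proof rests on a finite-sample averaging inequality, from which the covariant result follows at once.

We then consider learners that measure $t$ copies at a time. For every $t$, we show that adaptivity cannot uniformly improve the rate function of a fixed highest-weight measurement. For $t=1$, a fixed measurement has this property exactly when it has rank one. Finally, we show that for every finite $t$ there is no optimal covariant protocol.

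## 1. Introduction

We consider quantum state tomography, the problem of learning an unknown density matrix $\rho$ on $\mathbb C^d$, $d\ge2$, from $n$ copies. Let $\mathcal S$ be the set of density matrices. The unknown state lies in the subset $\mathcal S_+$ of full-rank states. A measurement on $n$ copies is a family of nonzero positive semidefinite operators $E(y)$, called *effects*, such that $\int E(y)\,\mu(dy)=\mathrm{Id}$ for some measure $\mu$. Its outcome has density $p_\rho(y)=\operatorname{tr}(E(y)\rho^{\otimes n})$.

A *protocol* has two parts. The *scheme* specifies a measurement for each $n$, and the *estimator* maps the outcome to a state $\hat\rho_n\in\mathcal S$. Any internal randomness is included in the outcome. All protocols in this paper are *consistent*: $\hat\rho_n\to\rho$ in probability for every $\rho\in\mathcal S_+$.

We use two measures of performance. The *rate function* describes how unlikely it is to mistake $\rho$ for $\sigma$:

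$$I(\sigma\|\rho)=\lim_{\delta\downarrow0}\liminf_{n\to\infty}-\frac1n\log\mathbb P_\rho\big[\|\hat\rho_n-\sigma\|_1<\delta\big].$$

The *error exponent* for a loss $\ell$ and an accuracy $\varepsilon$ is

$$e(\rho)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_\rho\big[\ell(\hat\rho_n,\rho)>\varepsilon\big].$$

The loss is continuous in its first argument and satisfies $\ell(U\sigma U^*,U\rho U^*)=\ell(\sigma,\rho)$ for every unitary $U$. Trace distance and infidelity are examples.

For classical distributions on a finite set, the empirical distribution has the largest rate function everywhere. Keyl (2006) proposed a quantum counterpart and conjectured that it is optimal among *covariant* protocols, those whose output law rotates with the state. Grootveld et al. (2026a) proved this conjecture. They also showed that, without covariance, the rate at a prescribed pair of states can be raised to the quantum relative entropy.

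Keyl's protocol measures all copies jointly. A learner who can only measure $t$ copies at a time may repeat a fixed measurement, or may adapt each measurement to the earlier outcomes. To our knowledge, the following questions have not been answered.

*Open problem 1.* Once covariance is dropped, can a protocol improve on Keyl's at some states without losing at any other?

*Open problem 2.* With $t$ copies at a time, can adaptivity improve the rate function of a fixed measurement without any loss? Is there still an optimal covariant protocol?

**Contributions.**

(a) We answer the first question negatively, for the rate function and for every loss and accuracy (Theorem 2.3). The main step is an inequality valid for every measurement and every $n$: averaged over a circle of states, the information per copy is at most Keyl's rate (Theorem 3.1). On full-rank states, the optimality theorem of Grootveld et al. (2026a) is a special case.

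(b) For every $t$, we prove that no adaptive scheme uniformly improves on a fixed highest-weight measurement (Theorem 2.4). For $t=1$, this covers all rank-one measurements, including Haar-random bases and mutually unbiased bases. All other single-copy measurements can be improved (Theorem 5.2).

(c) We prove that the analogue of Keyl's conjecture fails for every finite $t$: no protocol is optimal among covariant $t$-copy protocols (Theorem 5.1).

## 2. Preliminaries and Main Results

We first describe the performance of the two benchmarks, and then state that neither can be uniformly improved.

### 2.1 Performance of Keyl's Protocol

Let $\sigma$ have eigenvalues $s_1\ge\dots\ge s_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. Let $\Delta_k$ be the $k$-th leading principal minor of $\rho$ in this basis, and put $\Delta_0=1$, $s_{d+1}=0$ and $r_k=\Delta_k/\Delta_{k-1}$. Keyl (2006) proved that his estimates are consistent and satisfy a large deviation principle on $\mathcal S$ with rate function

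$$I_K(\sigma\|\rho)=\sum_k s_k\log s_k-\sum_k(s_k-s_{k+1})\log\Delta_k=\sum_k s_k\log\frac{s_k}{r_k}.\tag{1}$$

The first expression does not depend on the choice of eigenvectors, and is continuous in the eigenvalues and eigenvectors when $\rho\in\mathcal S_+$. By compactness, $I_K(\cdot\|\rho)$ is continuous. The error exponent of Keyl's protocol is therefore

$$e_K(\rho)=\inf\{I_K(\sigma\|\rho):\sigma\in\mathcal S_+,\ \ell(\sigma,\rho)>\varepsilon\}.\tag{2}$$

It depends only on the spectrum of $\rho$.

### 2.2 Performance of Static Designs

Fix $t\ge1$ and let $n=mt$. A *$t$-copy scheme* is one whose effects have the form $E_1(y)\otimes\dots\otimes E_m(y)$, where each factor acts on $t$ copies. Any learner that measures $t$ fresh copies per round, choosing the measurement from the past outcomes, is of this form: take $y$ to be the whole transcript.

A *static design* $M$ consists of finitely many measurements $M_b$ on $t$ copies and positive weights $w_b$ summing to one. It uses $M_b$ in $w_bm+O(1)$ predetermined rounds. We only consider schemes and designs that admit a consistent estimator. Writing $p^b_\rho$ for the outcome law of $M_b$, define

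$$D_M(\sigma\|\rho)=\frac1t\sum_b w_b\,\mathrm{KL}(p^b_\sigma\|p^b_\rho).$$

To compare schemes, we allow each the best processing of its data. The *rate* $R(\sigma\|\rho)$ of a scheme is the supremum of $I(\sigma\|\rho)$ over its consistent estimators.

A single-copy design with finitely many outcomes is *minimal* if every possible list of outcome frequencies is reproduced by exactly one Hermitian matrix of trace one. Examples are informationally complete measurements with $d^2$ outcomes and complete sets of mutually unbiased bases. *Projected linear inversion* returns the state nearest to that matrix in Hilbert–Schmidt norm (see Guţă et al., 2020). The next result is proved in Appendix A.

**Proposition 2.1.** *Every static design satisfies $R=D_M$ on $\mathcal S_+\times\mathcal S_+$. For a minimal design, projected linear inversion has $I=D_M$ on this whole set.*

We recall the Schur–Weyl decomposition (Goodman and Wallach, 2009). The space $(\mathbb C^d)^{\otimes t}$ is an orthogonal sum of subspaces $\mathcal H_\lambda$, indexed by the partitions $\lambda_1\ge\dots\ge\lambda_d\ge0$ of $t$. The projector $\Pi_\lambda$ onto $\mathcal H_\lambda$ commutes with $A^{\otimes t}$ for every matrix $A$. On the highest-weight subspace $\mathcal N_\lambda\subset\mathcal H_\lambda$, the operator $B^{\otimes t}$ acts as the scalar $\prod_kB_{kk}^{\lambda_k}$ whenever $B$ is invertible and upper triangular.

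**Definition 2.2.** An effect is *coherent* if its range lies in $U^{\otimes t}\mathcal N_\lambda$ for some unitary $U$ and some $\lambda$. A static design is coherent if all its effects are.

For $t=1$, coherent means rank one. For general $t$, the main example is Keyl's measurement on $t$ copies. Its outcomes are the pairs $(\lambda,U)$, and its effects are multiples of the projectors onto $U^{\otimes t}\mathcal N_\lambda$, with Haar measure on $U$. We denote by $K_t$ the design that repeats it.

### 2.3 Main Results

**Theorem 2.3.** *Consider any consistent protocol, and let $\rho\in\mathcal S_+$.*

*(i) Let $\sigma\in\mathcal S_+$. If $I(\sigma\|\rho')\ge I_K(\sigma\|\rho')$ for all $\rho'$ with the same spectrum as $\rho$, then $I(\sigma\|\rho)=I_K(\sigma\|\rho)$.*

*(ii) For every loss and accuracy, $\int e(U\rho U^*)\,dU\le e_K(\rho)$, where $dU$ is the Haar probability measure. If $e(U\rho U^*)\ge e_K(\rho)$ for all $U$, then $e(\rho)=e_K(\rho)$.*

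Thus a protocol that beats Keyl's on one state loses to it on another state with the same spectrum.

**Theorem 2.4.** *Let $M$ be a coherent static $t$-copy design and let $\sigma\in\mathcal S_+$. Let $\Omega$ be a connected open neighbourhood of $\sigma$ whose closure lies in $\mathcal S_+$. If a $t$-copy scheme satisfies $R(\sigma\|\rho)\ge D_M(\sigma\|\rho)$ for all $\rho\in\partial\Omega$, then*

$$\forall\rho\in\mathcal S_+,\qquad R(\sigma\|\rho)\le D_M(\sigma\|\rho).$$

In particular, $M$ is *admissible*: every $t$-copy scheme with $R\ge D_M$ on $\mathcal S_+\times\mathcal S_+$ has $R=D_M$. The theorem says more, since matching $M$ on one arbitrarily small sphere around $\sigma$ already excludes a gain at every distance. For minimal rank-one designs, Proposition 2.1 turns this into a statement about a single protocol: no adaptive single-copy protocol has a uniformly better rate function than projected linear inversion.

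### 2.4 Notation

For a given scheme and $\sigma,\rho\in\mathcal S_+$, let

$$F_n(\sigma\|\rho)=\frac1n\mathrm{KL}(p_\sigma\|p_\rho),\qquad F=\liminf_{n\to\infty}F_n.$$

Let $O$ be an open set containing $\sigma$. Data processing gives

$$nF_n(\sigma\|\rho)\ge\mathbb P_\sigma[\hat\rho_n\in O]\,\log\frac1{\mathbb P_\rho[\hat\rho_n\in O]}-\log2,$$

and the first probability tends to one by consistency. Hence

$$I\le R\le F,\qquad\text{and}\qquad e(\rho)\le F(\sigma\|\rho)\ \text{ whenever }\ \ell(\sigma,\rho)>\varepsilon.\tag{3}$$

For fixed $n$, log-likelihood ratios between full-rank states are bounded, uniformly over compact sets of such states. This justifies the exchanges of integrals below. We write $\|\cdot\|_2$ for the Euclidean and Hilbert–Schmidt norms.

## 3. Unrestricted Measurements

Fix $\sigma,\rho\in\mathcal S_+$ and the basis $v_1,\dots,v_d$ of Section 2.1. Set

$$H=\sum_k k\,v_kv_k^*,\qquad\rho_\theta=e^{i\theta H}\rho\,e^{-i\theta H}.$$

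These rotations fix $\sigma$ and preserve the minors $\Delta_k$. So neither $I_K(\sigma\|\rho_\theta)$ nor $\ell(\sigma,\rho_\theta)$ depends on $\theta$.

**Theorem 3.1.** *For every $n$ and every measurement on $n$ copies,*

$$\frac1{2\pi}\int_{-\pi}^{\pi}F_n(\sigma\|\rho_\theta)\,d\theta\le I_K(\sigma\|\rho).$$

*Proof.* In the basis $(v_k)$, write the Cholesky factorization $\rho=L\Lambda L^*$. Here $L$ is lower triangular with unit diagonal, and $\Lambda=\operatorname{diag}(r_1,\dots,r_d)$. For $z\in\mathbb C$, let $L(z)$ be the lower triangular matrix with entries $z^{j-k}L_{jk}$, $j\ge k$. It is a polynomial in $z$, and

$$L(0)=\mathrm{Id},\qquad L(e^{i\theta})\,\Lambda\,L(e^{i\theta})^*=\rho_\theta.$$

Fix an outcome $y$ and consider the matrix polynomial

$$G(z)=E(y)^{1/2}\big(L(z)\Lambda^{1/2}\big)^{\otimes n}.$$

With $\tau=\operatorname{tr}\Lambda$, we have

$$\|G(e^{i\theta})\|_2^2=p_{\rho_\theta}(y),\qquad\|G(0)\|_2^2=\tau^np_{\Lambda/\tau}(y)>0.$$

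The scalar polynomial $f(z)=\operatorname{tr}(G(0)^*G(z))/\|G(0)\|_2$ satisfies $|f(z)|\le\|G(z)\|_2$, with equality at $z=0$. By Jensen's formula, the mean of $\log|f|$ on the unit circle is at least $\log|f(0)|$. Therefore

$$\frac1{2\pi}\int_{-\pi}^{\pi}\log p_{\rho_\theta}(y)\,d\theta\ge\log p_{\Lambda/\tau}(y)+n\log\tau.$$

Subtract both sides from $\log p_\sigma(y)$ and integrate against $p_\sigma$. This yields

$$\frac1{2\pi}\int_{-\pi}^{\pi}F_n(\sigma\|\rho_\theta)\,d\theta\le F_n(\sigma\|\Lambda/\tau)-\log\tau.$$

The states $\sigma$ and $\Lambda/\tau$ are both diagonal. Their outcome laws are thus the images of the product distributions $s^{\otimes n}$ and $(r/\tau)^{\otimes n}$ under one classical channel. Data processing gives $F_n(\sigma\|\Lambda/\tau)\le\sum_ks_k\log(\tau s_k/r_k)$, and (1) completes the proof. ∎

For a covariant protocol, $I(\sigma\|\rho_\theta)$ is constant in $\theta$. Theorem 3.1, Fatou's lemma and (3) then give $I\le I_K$, which is Keyl's conjecture on full-rank states.

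### 3.1 Proof of Theorem 2.3

*From an average to a pointwise bound.* Let $C=2d/\rho_{\min}$, where $\rho_{\min}$ is the smallest eigenvalue of $\rho$. The operator norm of $\rho_\theta-\rho_\phi$ is at most $2d|\theta-\phi|$, so $\rho_\theta\preceq e^{C|\theta-\phi|}\rho_\phi$. Taking tensor powers and exchanging $\theta$ and $\phi$, we get

$$|\log p_{\rho_\theta}(y)-\log p_{\rho_\phi}(y)|\le nC|\theta-\phi|.$$

Hence $F_n(\sigma\|\rho_\theta)$ and $F(\sigma\|\rho_\theta)$ are $C$-Lipschitz in $\theta$. The constant does not depend on $\sigma$.

Suppose that $F(\sigma\|\rho_\theta)\ge a$ for all $\theta$, and let $0<h\le\pi$. By Theorem 3.1 and Fatou's lemma,

$$2\pi\big(I_K(\sigma\|\rho)-a\big)\ge\int_{-h}^h\big(F(\sigma\|\rho_\theta)-a\big)\,d\theta\ge2h\big(F(\sigma\|\rho)-a-Ch\big).$$

We rewrite this as

$$F(\sigma\|\rho)\le a+Ch+\frac\pi h\big(I_K(\sigma\|\rho)-a\big).\tag{4}$$

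*Part (i).* By the hypothesis and (3), we may take $a=I_K(\sigma\|\rho)$. Letting $h\downarrow0$ in (4) gives $I(\sigma\|\rho)\le I_K(\sigma\|\rho)$.

*Part (ii).* We may assume that $e_K(\rho)<\infty$. Take $\sigma\in\mathcal S_+$ with $\ell(\sigma,\rho)>\varepsilon$. Apply Theorem 3.1 to the pair $(U\sigma U^*,U\rho U^*)$ with the basis $(Uv_k)$, and integrate over $U$. Haar measure is invariant under $U\mapsto Ue^{i\theta H}$, so

$$\int F_n(U\sigma U^*\|U\rho U^*)\,dU\le I_K(\sigma\|\rho).$$

Fatou's lemma and (3) give $\int e(U\rho U^*)\,dU\le I_K(\sigma\|\rho)$. Taking the infimum in (2) proves the first claim.

Under the hypothesis of the second claim, $F(\sigma\|\rho_\theta)\ge e(\rho_\theta)\ge e_K(\rho)$ for all $\theta$. So (4) holds with $a=e_K(\rho)$, and its left side is at least $e(\rho)$. Take the infimum over $\sigma$ to obtain $e(\rho)\le e_K(\rho)+Ch$, and let $h\downarrow0$. ∎

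## 4. Adaptive $t$-Copy Measurements

We now prove Theorem 2.4. We summarize a scheme by the distribution of the effects it observes under $\sigma$. We then show that the resulting bound on its advantage over $M$ obeys a minimum principle.

### 4.1 Proof of Theorem 2.4

*The allocation of a scheme.* Refine the scheme by first measuring $\{\Pi_\lambda\}$ on each batch. The refined outcome is $(y,\lambda^1,\dots,\lambda^m)$, with effect

$$\bigotimes_{j=1}^m\Pi_{\lambda^j}E_j(y)\Pi_{\lambda^j};$$

zero effects are discarded. The projectors commute with $\rho^{\otimes t}$, so the law of $y$ is unchanged under every state. Refinement can therefore only increase $F_n$. Integrating out $y$ shows that, under $\sigma$, each $\lambda^j$ equals $\lambda$ with probability $\operatorname{tr}(\Pi_\lambda\sigma^{\otimes t})$.

Let $\Xi_\lambda$ be the set of density matrices supported on $\mathcal H_\lambda$. These sets are compact and disjoint, and we denote their union by $\Xi$. Let $\xi_j\in\Xi$ be the $j$-th factor of the observed effect, normalized to have trace one. The *allocation* $\nu_n$ is the average over $j$ of the laws of $\xi_j$ under $\sigma$. Whatever the scheme,

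$$\nu_n(\Xi_\lambda)=\operatorname{tr}(\Pi_\lambda\sigma^{\otimes t}).\tag{5}$$

For $\xi\in\Xi$ and a probability measure $\nu$ on $\Xi$, define

$$h_\xi(\rho)=\log\frac{\operatorname{tr}(\xi\sigma^{\otimes t})}{\operatorname{tr}(\xi\rho^{\otimes t})},\qquad\Phi_\nu(\rho)=\frac1t\int h_\xi(\rho)\,\nu(d\xi).$$

The refined likelihood ratio factorizes over the batches, so $F_n(\sigma\|\rho)\le\Phi_{\nu_n}(\rho)$.

Let $\nu$ be any weak limit point of $(\nu_n)$; one exists because $\Xi$ is compact. It satisfies (5), and (3) gives

$$\forall\rho\in\mathcal S_+,\qquad R(\sigma\|\rho)\le\Phi_\nu(\rho).\tag{6}$$

Refinement does not change a coherent design. The limiting allocation $\nu_M$ of $M$ thus satisfies (5), is carried by coherent effects, and has $\Phi_{\nu_M}=D_M(\sigma\|\cdot)$.

The polynomials $\rho\mapsto\operatorname{tr}(\xi\rho^{\otimes t})$ have uniformly bounded coefficients and are at least $\rho_{\min}^t$. Near each point of $\mathcal S_+$, their logarithms extend to uniformly bounded holomorphic functions on a common complex neighbourhood. Hence $\Phi_\nu$ is real analytic and can be differentiated under the integral.

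*An elliptic operator.* Let $X_1,\dots,X_{d^2}$ be an orthonormal basis of the Hermitian matrices. For a smooth function $f$ on $\mathcal S_+$, set

$$\gamma_a(x)=\frac{\rho^{1/2}e^{xX_a}\rho^{1/2}}{\operatorname{tr}(\rho e^{xX_a})},\qquad\mathcal Lf(\rho)=\sum_a\frac{d^2}{dx^2}f(\gamma_a(x))\Big|_{x=0}.$$

This is a second-order operator with smooth coefficients and no zeroth-order term. It is elliptic, because the vectors $\gamma_a'(0)=\rho^{1/2}X_a\rho^{1/2}-\operatorname{tr}(\rho X_a)\rho$ span the traceless Hermitian matrices. We use the following lemma, whose proof comes next.

**Lemma 4.1.** *Let $\kappa(\lambda)=\sum_i\lambda_i(d+1-2i)$. For all $\xi\in\Xi_\lambda$ and $\rho\in\mathcal S_+$,*

$$\mathcal Lh_\xi(\rho)\le t\,(d-\operatorname{tr}\rho^2)-\kappa(\lambda),$$

*with equality if $\xi$ is coherent.*

*The minimum principle.* Put $g=\Phi_\nu-\Phi_{\nu_M}$. The bound in Lemma 4.1 depends on $\xi$ only through $\lambda$, and by (5) the two allocations give $\lambda$ the same law. Therefore $\mathcal Lg\le0$ on $\mathcal S_+$.

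We have $g(\sigma)=0$, while the hypothesis and (6) give $g\ge0$ on $\partial\Omega$. So the minimum of $g$ over $\overline\Omega$ is attained inside $\Omega$. Hopf's strong minimum principle states that a function with $\mathcal Lg\le0$ on a connected open set, and with an interior minimum, is constant (Gilbarg and Trudinger, 2001, Theorem 3.5). It applies because $\mathcal L$ is uniformly elliptic with bounded coefficients on $\overline\Omega$.

Thus $g=0$ on $\Omega$. By analyticity, $g=0$ on the connected set $\mathcal S_+$, that is,

$$\Phi_\nu=\Phi_{\nu_M}=D_M(\sigma\|\cdot).\tag{7}$$

Substituting into (6) proves the theorem. ∎

### 4.2 Proof of Lemma 4.1

For Hermitian $X$, let $X^{(t)}$ be the sum of the actions of $X$ on the $t$ tensor factors. We use two standard facts (Goodman and Wallach, 2009).

- The Casimir operator $\sum_a(X_a^{(t)})^2$ acts on $\mathcal H_\lambda$ as the scalar $\|\lambda\|_2^2+\kappa(\lambda)$.
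- Every eigenvalue of $X^{(t)}$ on $\mathcal H_\lambda$ is the inner product of the eigenvalue vector of $X$ with a convex combination of permutations of $\lambda$. It is therefore at most $\|\lambda\|_2\|X\|_2$.

Let $\omega$ be the density matrix proportional to $(\rho^{1/2})^{\otimes t}\xi(\rho^{1/2})^{\otimes t}$. It is supported on $\mathcal H_\lambda$, and

$$h_\xi(\gamma_a(x))=h_\xi(\rho)+t\log\operatorname{tr}(\rho e^{xX_a})-\log\operatorname{tr}\big(\omega e^{xX_a^{(t)}}\big).$$

The second derivatives of the two logarithms at zero are the variances of $X_a$ in $\rho$ and of $X_a^{(t)}$ in $\omega$. Since $\sum_aX_a^2=d\,\mathrm{Id}$, the former sum to $d-\operatorname{tr}\rho^2$. Define the Hermitian matrix $\Gamma$ by $\operatorname{tr}(\Gamma X)=\operatorname{tr}(\omega X^{(t)})$ for all Hermitian $X$. The first fact gives

$$\mathcal Lh_\xi(\rho)=t(d-\operatorname{tr}\rho^2)-\kappa(\lambda)-\big(\|\lambda\|_2^2-\|\Gamma\|_2^2\big).$$

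By the second fact, $\|\Gamma\|_2^2=\operatorname{tr}(\omega\Gamma^{(t)})\le\|\lambda\|_2\|\Gamma\|_2$. This proves the inequality.

Now let $\xi$ be supported on $U^{\otimes t}\mathcal N_\lambda$. Factor $\rho^{1/2}U=VB$, with $V$ unitary and $B$ upper triangular. Since $B^{\otimes t}$ preserves $\mathcal N_\lambda$, the state $\omega$ is supported on $V^{\otimes t}\mathcal N_\lambda$. For $X=V\operatorname{diag}(\lambda)V^*$, the operator $X^{(t)}$ acts on this subspace as $\|\lambda\|_2^2$. So $\operatorname{tr}(\Gamma X)=\|\lambda\|_2^2$, and the Cauchy–Schwarz inequality gives $\|\Gamma\|_2\ge\|\lambda\|_2$. Equality follows. ∎

## 5. Covariant Protocols and Single-Copy Designs

### 5.1 No Optimal Covariant Protocol for Finite $t$

**Theorem 5.1.** *For every $t\ge1$, no $t$-copy protocol has a rate function that is at least that of every covariant $t$-copy protocol on $\mathcal S_+\times\mathcal S_+$.*

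*Proof.* Suppose that such a protocol exists, with rate function $I^\star$. Fix $\sigma\in\mathcal S_+$ with distinct eigenvalues. By Lemma A.1, covariant protocols approach $D_{K_t}(\sigma\|\rho)$ for each $\rho$. Hence $I^\star(\sigma\|\cdot)\ge D_{K_t}(\sigma\|\cdot)$, and Theorem 2.4 forces equality.

Take a full-rank $\rho\ne\sigma$ that commutes with $\sigma$. Let $J$ be the KL divergence from the diagonal of $\sigma$ to that of $\rho$ in their common eigenbasis. We claim that

$$D_{K_t}(\sigma\|\rho)<J.\tag{8}$$

Under either state, the outcome of one round is obtained from a string $x\in\{1,\dots,d\}^t$ through a fixed channel. Equality in data processing would require the likelihood ratio of $x$ to be determined by the outcome. But the outcomes with $\lambda=(t,0,\dots,0)$ have effects proportional to $(\psi\psi^*)^{\otimes t}$, and almost all of them have positive density for every $x$. This proves (8).

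It remains to approach $J$ with a covariant protocol. Spend a fraction $\eta$ of the copies on a consistent covariant estimate (Appendix A). Choose an eigenbasis $(u_k)$ of this estimate uniformly at random, and measure the remaining $n'$ copies in it. Return $\sum_kq_ku_ku_k^*$, where $q$ is the vector of observed frequencies.

This protocol is covariant. It is consistent because the true state is asymptotically diagonal in the basis $(u_k)$. Given the basis, each of the at most $(n+1)^d$ values of $q$ has probability at most

$$\exp\Big(-n'\sum_kq_k\log\frac{q_k}{u_k^*\rho u_k}\Big).$$

The sum tends to $J$ as the output tends to $\sigma$, since $\sigma$ has distinct eigenvalues. So $I(\sigma\|\rho)\ge(1-\eta)J$. For small $\eta$, this exceeds $I^\star(\sigma\|\rho)$ by (8), a contradiction. ∎

### 5.2 Exact Analysis of Single-Copy Designs

For $t=1$, the refinement in Section 4.1 is trivial, so every static design satisfies $D_M(\sigma\|\cdot)=\Phi_{\nu_M}$. We can then identify all admissible designs. We can also show that a scheme which matches one of them must asymptotically use the same effects.

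**Theorem 5.2.** *Let $t=1$.*

*(i) Under the hypothesis of Theorem 2.4, $\nu_n$ converges weakly to $\nu_M$.*

*(ii) A static design is admissible if and only if almost all its effects have rank one.*

*Proof.* We first show that $\Phi_\nu$ determines $\nu$. If $\Phi_\nu=\Phi_{\nu'}$, then $\int\log\operatorname{tr}(\xi A)\,(\nu-\nu')(d\xi)$ is constant over $A\in\mathcal S_+$. The two measures have the same mass, so it is constant over all positive definite $A$. Take $A=\mathrm{Id}+xX$ and expand in $x$. The bounded variable $\operatorname{tr}(\xi X)$ has the same moments under $\nu$ and $\nu'$, and hence the same law. This holds for every Hermitian $X$, so $\nu=\nu'$ by the Cramér–Wold theorem.

Part (i) follows, because (7) holds for every limit point of $(\nu_n)$.

In part (ii), sufficiency is Theorem 2.4. For necessity, split each effect $E$ into the effects $d\,E^{1/2}\psi\psi^*E^{1/2}$, with $\psi$ uniform on the unit sphere. This gives a rank-one design $M'$ with $D_{M'}\ge D_M$. If $M$ is admissible, the two rates coincide. Then $\nu_M=\nu_{M'}$, so almost all effects of $M$ have rank one. ∎

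In contrast, measuring two copies together always gives a uniform improvement. The proof is in Appendix B.

**Proposition 5.3.** *For every rank-one single-copy design $M$, there is a static two-copy design $M'$ with $D_{M'}\ge D_M$ and $D_{M'}\ne D_M$.*

Two repetitions of a rank-one measurement form a rank-one two-copy measurement. So coherence cannot be weakened to rank one in Theorem 2.4.

## 6. Related Work and Discussion

### 6.1 Large Deviations in Tomography

Keyl (2006) extended the spectrum estimation method of Keyl and Werner (2001) to the whole state. Hayashi (2002) showed that the attainable local rates depend on how uniformly consistency is required to hold. Sugiyama et al. (2011) studied error rates for repeated fixed measurements.

The closest work is Grootveld et al. (2026a), which proves optimality under covariance; Grootveld et al. (2026b) derive sample complexities from the rate function. Hayashi and Fang (2026) study the related problem of testing against a state with an unknown phase, in the worst case over that phase. Symmetry and worst-case arguments control the minimum of a protocol's rate along an orbit. They leave room for a protocol that ties with Keyl's on part of the orbit and wins on the rest. Theorem 3.1 controls the mean, which removes this possibility. Bounding a circle average by the value at the centre is the device that Herman (1983) used for Lyapunov exponents.

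### 6.2 Adaptivity and Limited Entanglement

Chen et al. (2023) showed that single-copy adaptivity does not improve the minimax order of the sample complexity in trace distance, but does improve it for infidelity. Minimax bounds for $t$-copy measurements appear in Chen et al. (2024), Keskin et al. (2026), and Nayak and Zhou (2026). Theorem 2.4 is compatible with gains for a particular loss. It shows that they are paid for by making other errors more likely.

Trace bounds on Fisher information go back to Gill and Massar (2000) for one copy. Zhu and Hayashi (2018) treat two copies, with equality for coherent measurements, and Nayak and Zhou (2026) bound such a trace for $t$ copies. These bounds concern the second-order behaviour of the rate at $\rho=\sigma$. They cannot compare measurements with the same Fisher information, whereas Lemma 4.1 holds at every $\rho$. The minimal total variance of highest-weight vectors, used in that lemma, is due to Delbourgo and Fox (1977).

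Section 4.1 extracts a limiting allocation, constrains it through the no-loss hypothesis, and inserts it into a change-of-measure bound. Wang et al. (2024) use these steps to prove that uniform sampling is admissible in two-armed Bernoulli bandits.

## 7. Conclusion

On full-rank states, Keyl's protocol cannot be uniformly improved by any consistent protocol, whether performance is measured by the rate function or by the error exponent of an invariant loss. With $t$ copies at a time, coherent static designs cannot be uniformly improved by adaptivity, and no optimal covariant protocol exists.

Some questions remain. We have not treated rank-deficient states. For non-minimal designs, we compared schemes under their best estimators, and we do not know whether a specific choice such as maximum likelihood is admissible. For $t\ge2$, we have a sufficient condition for a static design to be admissible, but no characterization.

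## Appendix A. Rates Attained by Static Designs

*Proof of Proposition 2.1.* For a static design, $F_n\to D_M$, so (3) gives $R\le D_M$.

For the converse, fix $\sigma,\rho\in\mathcal S_+$ and $\eta>0$. Write $D=D_M(\sigma\|\rho)$ and $Z_n=n^{-1}\log(p_\sigma/p_\rho)$. Under a state $\sigma'$, the law of large numbers gives $Z_n\to z(\sigma')$, where $z$ is continuous and $z(\sigma)=D$. Fix a state $\chi\ne\sigma$. Choose $0<\delta<\|\chi-\sigma\|_1$ so that $z>D-\eta/2$ within distance $2\delta$ of $\sigma$.

Start from a consistent estimator. Replace its output by $\chi$ whenever $\|\hat\rho_n-\sigma\|_1\le\delta$ and $Z_n<D-\eta$. Under a state within distance $2\delta$ of $\sigma$, the second condition has vanishing probability. Under any other state, the first does. So the new estimator is consistent.

Its output is within $\delta$ of $\sigma$ only if $Z_n\ge D-\eta$. By Markov's inequality, this has probability at most $e^{-n(D-\eta)}$ under $\rho$. Hence $R(\sigma\|\rho)\ge D-\eta$, and $\eta$ is arbitrary.

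For a minimal design, projected linear inversion is consistent by the law of large numbers. Matrices outside $\mathcal S$ project onto its boundary. For small $\delta$, the output is therefore within $\delta$ of $\sigma\in\mathcal S_+$ exactly when the unprojected matrix is. This means that the frequencies lie in a neighbourhood of $(p_\sigma^b)_b$, which shrinks to that point as $\delta\downarrow0$. Sanov's theorem, applied to each $M_b$, gives $I=D_M$. ∎

The design $K_t$ admits a consistent estimator. Indeed, on the outcomes with $\lambda=(t,0,\dots,0)$, the density is a known constant times $(\psi^*\rho\psi)^t$. This polynomial determines $\rho$ and is itself determined by finitely many moments. Minimum-distance matching of these moments over the compact set $\mathcal S$ is consistent.

To make the estimator covariant, rotate all outcomes by one Haar-random unitary, estimate, and rotate the estimate back. Consistency is preserved by dominated convergence. The joint law of the outcomes and the estimate then rotates with the state.

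**Lemma A.1.** *Let $\sigma,\rho\in\mathcal S_+$ with $\sigma\ne\mathrm{Id}/d$, and let $\eta>0$. Some covariant $t$-copy protocol has $I(\sigma\|\rho)\ge D_{K_t}(\sigma\|\rho)-\eta$.*

*Proof.* Use $K_t$ with the covariant estimator above. Take $D$, $z$ and $\delta$ as in the preceding proof, with $\chi=\mathrm{Id}/d$. Let $Z_n^U$ be the normalized log-likelihood ratio of $U\sigma U^*$ against $U\rho U^*$. Replace the output by $\chi$ whenever some unitary $U$ satisfies

$$\|\hat\rho_n-U\sigma U^*\|_1\le\delta\qquad\text{and}\qquad Z_n^U<D-\eta.$$

This rule preserves covariance. The choice $U=\mathrm{Id}$ gives the claimed rate as before.

It remains to check consistency. The one-round log-likelihood ratio is jointly continuous in $U$ and the outcome, and both range over compact sets. Under $\sigma'$, the uniform law of large numbers thus gives $\sup_U|Z_n^U-z(U^*\sigma'U)|\to0$ in probability. When $\|\hat\rho_n-\sigma'\|_1\le\delta$, every $U$ satisfying the first condition has $\|U^*\sigma'U-\sigma\|_1\le2\delta$, and so $z(U^*\sigma'U)>D-\eta/2$. The probability of a replacement therefore tends to zero. ∎

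## Appendix B. Proof of Proposition 5.3

Define $M'$ by applying the refinement of Section 4.1 to each $M_b\otimes M_b$. That is, first measure whether the pair of copies is symmetric or antisymmetric, and then apply $M_b$ to each copy. Data processing gives $D_{M'}\ge D_M$.

Suppose that equality holds at $(\mathrm{Id}/d,\rho)$ for every $\rho\in\mathcal S_+$. Fix $b$, and let $\psi,\phi$ be unit vectors spanning the ranges of the two observed effects of $M_b$. They are independent and identically distributed. By the chain rule for KL divergence, the conditional probability of the antisymmetric outcome is almost surely the same under $\rho$ as under $\mathrm{Id}/d$, where it equals $(1-|\psi^*\phi|^2)/2$. Its unconditional probability under $\rho$ is $(1-\operatorname{tr}\rho^2)/2$. Hence

$$\mathbb E_\rho|\psi^*\phi|^2=\operatorname{tr}\rho^2.$$

By continuity this also holds for pure $\rho$, and then $\psi$ and $\phi$ are almost surely parallel. By Fubini's theorem, some pure state has nonzero overlap with almost every effect of $M_b$. Almost all effects are therefore multiples of a single rank-one projector. Since $d\ge2$, they cannot integrate to the identity, a contradiction. ∎
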